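# Optimality of the Stochastic Ensemble Kalman Update Under Isotropic Non-Gaussianity in High Dimension

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Lei, Bickel and Snyder showed that the stochastic ensemble Kalman filter (EnKF) withstands wild outliers better than the square-root filter. We ask how much better any other update could be. We study one analysis step in dimension $p\to\infty$, with the whole state observed in Gaussian noise. The forecast density is a Gaussian density times a bounded positive function of a uniformly random Hermite polynomial of degree $k$. The loss is the Kullback–Leibler divergence between the Bayes posterior and the law of an updated member, given the other $n$ forecast members.

If $n=o(p^k)$, no update of any form has smaller limiting expected loss than the perturbed-observation update, and every update that ties with it has asymptotically the same output distribution. One-to-one deterministic updates are strictly worse, as are updates that redraw from a fitted distribution. For $k\ge3$, a density ratio bounded below and $p^2\ll n\ll p^k$, the stochastic EnKF with a clipped sample covariance attains the bound. The order $p^k$ is sharp.

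## 1. Introduction

An ensemble Kalman filter must turn a forecast ensemble into an analysis ensemble. The stochastic filter does so with perturbed observations (Burgers et al. 1998), and square-root filters do so with a deterministic affine map (Tippett et al. 2003). Building on the experiments of Lawson and Hansen (2004), Lei et al. (2010) compared the two updated distributions under a contaminated Gaussian forecast. They proved that the stochastic one is less sensitive when the outliers are wild or the observation is accurate.

Many other updates are available, including moment corrections (Lei and Bickel 2011), nonlinear transports (Spantini et al. 2022) and learned filters (Bach et al. 2026). It is natural to expect that some of them improve on both EnKFs once the forecast is clearly non-Gaussian.

The closest earlier result is due to Jorgensen and Marzouk (2025). They characterize the distributions on which the stochastic update is exact. On those distributions, apart from symmetric cases, it is the only exact *affine* update. Carrillo et al. (2024) and Calvello et al. (2024) bound its error from above in near-Gaussian and near-linear settings. The ensemble-size obstruction of Snyder et al. (2008) concerns particle weights. None of these results bounds the error of arbitrary updates from below.

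We prove such a bound, with the exact constant, for a family of forecast distributions whose non-Gaussianity has no preferred orientation. The non-Gaussianity need not be small, and the stochastic filter has a bias that does not vanish. Even so, no nonlinear or randomized update can reduce that bias until the ensemble size is of order $p^k$, where $k$ is the degree of the non-Gaussian feature. For $k\ge 3$ this is far more than is needed to estimate the covariance.

Section 2 defines the filters and their risk. Section 3 gives the model and the results, and Section 4 works out two examples. Proofs are in the appendices.

## 2. Ensemble updates

### a. The observation model

Let $\gamma=N(0,\mathbf I_p)$. The state $x$ has forecast distribution $F=f\gamma$, and we observe

$$y=x+\epsilon,\qquad \epsilon\sim N(0,\mathbf R).$$

Put $\mathbf K=(\mathbf I+\mathbf R)^{-1}$ and $\mathbf B=\mathbf I-\mathbf K$. Throughout, $p\to\infty$, the eigenvalues of $\mathbf R$ stay in a fixed compact subset of $(0,\infty)$, and

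$$p^{-1}\operatorname{tr}\mathbf K\to\kappa\in(0,1).$$

We write $F_{\rm o}$ for the Bayes posterior of $x$ given $y$ under $F$.

### b. General filters and their risk

The members $x^0,x^1,\dots,x^n$ are drawn independently from $F$, independently of $(x,y)$. We follow the member $x^0$ and write $D=(x^1,\dots,x^n)$ for the others.

A *filter* is any Markov kernel $Q(x^0,y,D;\cdot)$ on $\mathbb R^p$, giving the law of the updated member. Its *updated distribution* and *risk* are

$$F_Q=\int Q(x^0,y,D;\cdot)\,F(dx^0),\qquad \operatorname{risk}(Q)=E\,\mathrm{KL}(F_{\rm o}\,\|\,F_Q).$$

The stochastic filter $Q_{\rm s}$ is

$$x^0\mapsto x^0+\mathbf K(y-x^0+\epsilon^0),\qquad \epsilon^0\sim N(0,\mathbf R). \tag{STO.}$$

Its updated distribution is denoted by $F_{\rm s}$.

*Remark 1.* Every ensemble algorithm defines a kernel $Q$. We require no linearity, moment matching or computational efficiency. As in Lei et al. (2010), $F_Q$ is what the update makes of the forecast distribution. It is conditional on $D$, so errors shared by the whole ensemble count as errors. We use the Kullback–Leibler divergence instead of their $L_2$ distance because it is invariant under changes of coordinates and can be compared across dimensions.

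### c. Standardized coordinates

Set $u=\mathbf K^{1/2}y$ and $z=\mathbf B^{-1/2}(x-\mathbf Ky)$. When $F=\gamma$ these are independent standard normal vectors. In general their density relative to $\gamma\otimes\gamma$ is therefore

$$f_*(u,z)=f(\mathbf K^{1/2}u+\mathbf B^{1/2}z).$$

Let $f_1(u)$ and $f_2(z)$ be its marginal densities relative to $\gamma$. After subtracting $\mathbf Ky$, the output of (STO.) is $\mathbf Bx^0+\mathbf K\epsilon^0$, which has the same law as $x-\mathbf Ky$. In the coordinate $z$, then,

$$F_{\rm o}=(f_*/f_1)\,\gamma,\qquad F_{\rm s}=f_2\,\gamma. \tag{1}$$

This description of $F_{\rm s}$ by regression residuals is well known (Spantini et al. 2022; Jorgensen and Marzouk 2025).

## 3. Comparing the stochastic filter with all other filters

### a. Intuition and the forecast model

Fix an integer $k\ge1$ and a bounded, continuous, nonconstant function $a:\mathbb R\to(0,\infty)$ with $Ea(G)=1$ for $G\sim N(0,1)$. Let $\Phi=(H_\alpha)_{|\alpha|=k}$ list the $N=\binom{p+k-1}{k}$ orthonormal Hermite polynomials of degree $k$. The forecast distribution is $F=f\gamma$ with

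$$f(x)=a(\theta\cdot\Phi(x))/c_\theta,\qquad \theta\text{ uniform on the unit sphere of }\mathbb R^N, \tag{2}$$

where $c_\theta$ is the normalizing constant.

The filter may know $a$, $k$ and $\mathbf R$, but not $\theta$. The posterior $F_{\rm o}$ uses the true $\theta$, and the risk includes an average over $\theta$. If $\inf a>0$, then (2) is a contaminated Gaussian $(1-r)\gamma+rF'$ with $r=1-\inf a/\sup a$.

By the addition formula for Hermite polynomials,

$$\theta\cdot\Phi(x)=T_1(u)+T_2(z)+T_3(u,z),$$

where $T_3$ collects the terms involving both $u$ and $z$. The three parts behave like independent centered Gaussians $G_1,G_2,G_3$ with variances

$$s_1=\kappa^k,\qquad s_2=(1-\kappa)^k,\qquad s_3=1-s_1-s_2.$$

A forecast member already carries the pattern $T_2$, so a filter can pass it on without knowing $\theta$. The other two parts depend on only a fraction $k/p$ of the directions of $\theta$. Neither the member nor an ensemble of size $o(N)$ says enough about those directions. The best a filter can do is average over $T_1$ and $T_3$, and by (1) this is what perturbing the observation does.

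Write $G=G_1+G_2+G_3$ and $\eta(t)=t\log t$, and define

$$a_1(t)=Ea(t+G_2+G_3),\qquad a_2(t)=Ea(G_1+t+G_3),$$

$$L=E\eta(a(G))-E\eta(a_1(G_1))-E\eta(a_2(G_2)).$$

### b. The lower bound

Let $d_H^2(\mu,\nu)=2-2\int\sqrt{d\mu\,d\nu}$ be the squared Hellinger distance.

**Theorem 2.** *In model (2), $\operatorname{risk}(Q_{\rm s})\to L>0$. If $n=o(p^k)$, then uniformly over all filters $Q$,*

$$\operatorname{risk}(Q)\ \ge\ L+E\,d_H^2(F_Q,F_{\rm s})-o(1).$$

*Proof.* See Appendix B. □

The Hellinger term gives uniqueness: an asymptotically optimal filter must reproduce the updated distribution of the stochastic filter. Two large classes of filters cannot do so.

**Theorem 3.** *Consider model (2) with $n=o(p^k)$.*

*(i) If $Q$ does not depend on $x^0$, then*

$$\liminf\operatorname{risk}(Q)\ge L+E\eta(a_2(G_2))>L.$$

*Drawing from $N(\mathbf Ky,\mathbf B)$ attains this bound.*

*(ii) If $Q$ is a deterministic one-to-one function of $x^0$ for each $(y,D)$, then*

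$$\liminf\operatorname{risk}(Q)\ge L+\tfrac1{16}\big(E|a(G)-1|-E|a_2(G_2)-1|\big)^2>L.$$

*Proof.* See Appendix B. □

Part (i) covers every method that fits a posterior to $(y,D)$ and samples from it. The stochastic filter thus transmits non-Gaussian structure that cannot be estimated from the ensemble.

Part (ii) covers the square-root filter of Lei et al. (2010) for every choice of its orthogonal matrix, provided its transformation is invertible and is fixed or computed from $(y,D)$. It also covers nonlinear invertible maps fitted to $(y,D)$.

### c. Attainment and sharpness

Let $\hat Q_{\rm s}$ be (STO.) with gain $\tilde{\mathbf P}(\tilde{\mathbf P}+\mathbf R)^{-1}$. Here $\tilde{\mathbf P}$ is the sample covariance of all $n+1$ members, with its eigenvalues clipped to $[1/2,2]$.

**Theorem 4.** *In model (2), let $k\ge3$, $\inf a>0$, $n/p^2\to\infty$ and $n=o(p^k)$. Then the clipping is inactive with probability tending to one, and*

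$$\lim\operatorname{risk}(\hat Q_{\rm s})=\lim\Big[\inf_Q\operatorname{risk}(Q)\Big]=L.$$

**Theorem 5.** *In model (2):*

*(i) If $n/p^k\to\infty$, then $\inf_Q\operatorname{risk}(Q)\to0$.*

*(ii) Let $k\ge2$, $\inf a>0$ and $E[Ga(G)]\ne0$. If $\liminf n/p^k>0$, then some sequence of filters has $\limsup\operatorname{risk}(Q)<L$.*

*Proofs.* See Appendix B. □

For the shapes in (ii), the condition $n=o(p^k)$ of Theorem 2 is therefore necessary as well as sufficient.

*Remark 6.* The proofs of Theorems 2 and 3 use only two properties of $D$. It is independent of $(x^0,x,y)$ given $\theta$, and its mutual information with $\theta$ is $o(p^k)$. So $D$ may also contain a model trained on unlimited independent forecasts, provided the model is stored in $o(p^k)$ bits.

## 4. Examples

### a. Outliers in an unknown direction

Lei et al. (2010) use the mixture $0.95N(0,1)+0.05N(8,1)$. Standardize it, and let $a$ be its density relative to $N(0,1)$. Both components then have variance $1/4.04$, so $a$ is bounded.

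With $k=1$, model (2) is a two-component Gaussian mixture with mean $0$ and covariance $\mathbf I$, whose outliers lie in a random direction. This is the model of non-Gaussian component analysis (Blanchard et al. 2006). Here $F_{\rm s}$ is exactly the large-ensemble limit studied by Lei et al. By Theorem 2, no filter with $o(p)$ members improves on it asymptotically, even if the mean and covariance are known.

### b. A random cubic tilt

Take $k=3$, and let $a(t)$ be proportional to $e^{\lambda t}$ with $t$ clipped to $[-A,A]$ and $\lambda\neq0$. As $A\to\infty$, dominated convergence gives

$$L\to\tfrac12\lambda^2\cdot3\kappa(1-\kappa),\qquad L+E\eta(a_2(G_2))\to\tfrac12\lambda^2(1-\kappa^3).$$

For each fixed $A$ and $p^2\ll n\ll p^3$, the stochastic EnKF is asymptotically optimal among all filters. At $\kappa=0.1$ and large $A$, the best filter that redraws from a fitted posterior has about 3.7 times its risk.

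## 5. Conclusion

In model (2) with $n=o(p^k)$, the preference of Lei et al. (2010) for the stochastic filter survives comparison with every other update. It is also strict against all one-to-one deterministic updates, whatever their orthogonal matrix or nonlinearity.

The results concern one analysis step and an average over the orientation of the non-Gaussianity. They do not limit filters that exploit known locality or sparsity. They do show that, in this model, an improvement requires information about the forecast of order $p^k$.

## APPENDIX A

## High-dimensional behavior of the model

Model (2) is rotation invariant, so we take $\mathbf K$ and $\mathbf B$ diagonal and write $K^\alpha=\prod_iK_{ii}^{\alpha_i}$. Represent $\theta$ as $w/|w|$ with $w\sim\gamma_N=N(0,\mathbf I_N)$.

Since $\|\theta\cdot\Phi\|_{L_2(\gamma)}=1$, Chebyshev's inequality gives $c_\theta\ge\frac34\min_{|t|\le2}a(t)$. Hence $f\le M$ for a constant $M$. Constants $C$ never depend on $p$ or $n$.

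Under the *reference law* $P_0$, with expectation $E_0$, the pair $(w,D)$ has its usual law, while $x^0,u,z$ are independent standard normal vectors, independent of $(w,D)$. Convergence in probability in this appendix refers to $P_0$.

The addition formula reads

$$H_\alpha(\mathbf K^{1/2}u+\mathbf B^{1/2}z)=\sum_{\beta\le\alpha}\Big[\tbinom\alpha\beta K^{\alpha-\beta}B^\beta\Big]^{1/2}H_{\alpha-\beta}(u)H_\beta(z).$$

Let $\Phi_1(u)$, $\Phi_2(z)$ and $\Phi_3(u,z)$ be the vectors formed from the term $\beta=0$, the term $\beta=\alpha$ and the remaining terms, respectively. Then $T_j=\theta\cdot\Phi_j$.

**Lemma 7.** *(a) $E_0\Phi\Phi^{\rm T}=\mathbf I$ and $E_0\Phi_j\Phi_j^{\rm T}\preceq\mathbf I$.*

*(b) For each $u$, a subspace $V(u)$ of dimension at most $kN/p$ contains $\Phi_1(u)$ and $\Phi_3(u,z)$ for all $z$.*

*(c) Let $u',z'$ be independent copies of $u,z$. Consider the eight vectors obtained by evaluating $\Phi_1,\Phi_2,\Phi_3$ at $u$ or $u'$ and at $z$ or $z'$. Their Gram matrix divided by $N$ converges in probability to a diagonal matrix, with entry $s_j$ for each copy of $\Phi_j$.*

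*Proof.* Different $\alpha$ involve disjoint sets of the orthonormal products $H_{\alpha-\beta}(u)H_\beta(z)$, and for each $\alpha$ the squared coefficients sum to one. This gives (a).

For (b), let $V(u)$ be spanned by the coefficient vectors of the $H_\beta(z)$ with $|\beta|<k$. There are $\binom{p+k-1}{k-1}=kN/p$ of them.

In (c), each entry is an average over $\alpha$ of variables with uniformly bounded second moments. Two of these variables are independent unless their indices have overlapping supports, which happens for a fraction $O(1/p)$ of the pairs. So the variances tend to zero.

The off-diagonal means vanish by orthogonality. The diagonal means are the averages of $K^\alpha$, $B^\alpha$ and $1-K^\alpha-B^\alpha$. Now $(\operatorname{tr}\mathbf K)^k=\sum_\alpha(k!/\alpha!)K^\alpha$ and $N\sim p^k/k!$, and $\alpha!=1$ for all but a fraction $O(1/p)$ of the indices. So the first average tends to $\kappa^k$, and likewise the second tends to $(1-\kappa)^k$. □

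Let $f^{\rm low}$ be the projection of $f$ onto the Hermite degrees $1,\dots,k-1$.

**Lemma 8.** *Under $P_0$, $(T_1,T_2,T_3)\Rightarrow(G_1,G_2,G_3)$. The differences $c_\theta-1$, $f_1-a_1(T_1)$ and $f_2-a_2(T_2)$ tend to zero in probability. Moreover $E\|f^{\rm low}\|^2_{L_2(\gamma)}\to0$.*

*Proof.* Given the eight vectors of Lemma 7(c), their inner products with $w$ are jointly Gaussian. Also $|w|^2/N\to1$. So their inner products with $\theta$ converge in law to independent Gaussians.

With primes denoting evaluation at $(u',z')$, it follows that

$$E(c_\theta-1)^2=E_0\big[(a(T_1+T_2+T_3)-1)(a(T_1'+T_2'+T_3')-1)\big]\to0.$$

With primes denoting evaluation at $(u,z')$ instead,

$$E_0(c_\theta f_1-a_1(T_1))^2=E_0\big[(a(T_1+T_2+T_3)-a_1(T_1))(a(T_1+T_2'+T_3')-a_1(T_1))\big]\to0.$$

The argument for $f_2$ is symmetric.

Since $f$ does not depend on $\mathbf R$, we may apply this with $\mathbf K=\sigma\mathbf I$ for any $\sigma\in(0,1)$. Then $f_1$ is obtained from $f$ by multiplying its degree-$j$ part by $\sigma^{j/2}$. Hence

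$$\sigma^{k-1}E\|f^{\rm low}\|^2\le E_0(f_1-1)^2\to\operatorname{Var}a_1(G_1)\le\sigma^k\operatorname{Var}a(G),$$

where the last step uses the Hermite expansion of $a$. Let $\sigma\to0$. □

Let $\nu_D$ be the conditional law of $w$ given $D$. The next lemma shows that, apart from a small subspace, *all* its low-dimensional projections are nearly Gaussian. The idea of using superadditivity of entropy is as in the proof of Chang's inequality by Impagliazzo et al. (2014).

**Lemma 9.** *Let $n=o(p^k)$ and fix $d\ge3$. There are numbers $\zeta_p\to0$ and orthogonal projections $\Pi=\Pi(D)$ on $\mathbb R^N$ with the following properties. Put*

$$v_0(x)=\Pi\Phi(x)/\sqrt N,\quad v_j=\Pi\Phi_j/\sqrt N,\quad S_0(x)=w\cdot v_0(x),\quad S_j=w\cdot v_j.$$

*(a) Take at most $d$ vectors in the range of $\Pi$, with Gram matrix $\Sigma$. Under $\nu_D$, the law of their inner products with $w$ is within $\zeta_p$ of $N(0,\Sigma)$ in total variation.*

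*(b) The differences $f(x^0)-a(S_0(x^0))$, $f_*-a(S_1+S_2+S_3)$, $f_1-a_1(S_1)$ and $f_2-a_2(S_2)$ tend to zero in $L_2(P_0)$.*

*(c) Let $\Omega$ be the event that the Gram matrix of $v_1,v_2,v_3$ is entrywise within $\zeta_p$ of $\operatorname{diag}(s_1,s_2,s_3)$. Let $\Omega(x)$ be the event that $||v_0(x)|^2-1|\le\zeta_p$ and that the projection of $v_0(x)$ on $\Pi V(u)$ has length at most $\zeta_p$. Then $P_0(\Omega\cap\Omega(x^0))\to1$.*

*(d) The following all tend to $1$ in $L_2(P_0)$:*

$$E_0[f_*|D,u,z],\quad E_0[f_1f_2|D,u,z],\quad E_0[f_1|D,u],\quad E_0[f_1f(x^0)|D,u,x^0].$$

*Proof.* Put $h=\mathrm{KL}(\nu_D\|\gamma_N)$. Its mean is the mutual information of $w$ and $D$, so

$$Eh\le n\,E\,\mathrm{KL}(F\|\gamma)\le n\log M=o(N).$$

Let $\delta=((1+Eh)/N)^{1/2}$, which tends to zero.

Choose successively mutually orthogonal subspaces of dimension at most $d$, on each of which the projection of $\nu_D$ has divergence greater than $\delta$ from the standard normal law. Because $\gamma_N$ is a product over these subspaces, the divergences sum to at most $h$. So the process stops, and the sum $W$ of the chosen subspaces has $\dim W\le dh/\delta$. The choices can be made measurably: by lower semicontinuity it suffices to search, in a fixed order, a countable dense family of candidates at each step.

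Let $\Pi$ project onto $W^\perp$. Pinsker's inequality gives (a) for any $\zeta_p\ge\sqrt\delta$.

We have $E\dim W\le d\delta N$. The variational inequality for relative entropy gives

$$\tfrac14\int|w-\Pi w|^2d\nu_D\le h+\log\int e^{|w-\Pi w|^2/4}d\gamma_N\le h+\tfrac12\dim W.$$

Thus $E|w-\Pi w|^2=o(N)$. By Lemma 7(a),

$$E_0|\Phi_j-\Pi\Phi_j|^2\le E\dim W=o(N),$$

$$E_0\big(w\cdot(\Phi_j-\Pi\Phi_j)\big)^2\le E|w-\Pi w|^2=o(N).$$

The same bounds hold for $\Phi(x^0)$. So $S_j-T_j$ and $S_0(x^0)-\theta\cdot\Phi(x^0)$ tend to zero in probability. Lemma 8 and boundedness now give (b).

The first of the two bounds and Lemma 7(c) give all of (c) except the statement about the projection. The projection of $v_0(x^0)$ on $\Pi V(u)$ equals that of $\Phi(x^0)/\sqrt N$. Since $x^0$ is independent of $(D,u)$, its mean square is at most $k/p$. This proves (c) if $\zeta_p\to0$ slowly enough.

For (d), use (b) to replace each integrand by the corresponding bounded continuous function of the $S_j$. Given the conditioning variables, $w$ has law $\nu_D$. By (a) and (c), each conditional expectation converges to its value for independent Gaussians, which is $1$. □

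## APPENDIX B

## Proofs of the main theorems

### Proof of Theorem 2

By (1) and Lemma 8,

$$\operatorname{risk}(Q_{\rm s})=E_0\big[\eta(f_*)-\eta(f_1)-\eta(f_2)\big]\to L.$$

The number $L$ is the divergence between the densities $a(G)$ and $a_1(G_1)a_2(G_2)$, taken relative to the law of $(G_1,G_2,G_3)$. If $L=0$, continuity gives $a(t_1+t_2)=a_1(t_1)a_2(t_2)$ for all $t_1,t_2$. Then $a$ is an exponential function, which is impossible for bounded nonconstant $a$.

For the lower bound it suffices to treat an arbitrary sequence of filters.

*Step 1: reduction to a correlation.* Express the output in the coordinate $z$. Feed the filter a Gaussian member and disintegrate:

$$\gamma(dx)\,Q(x,y,D;dz)=\mu(dz)\,Q^*(z;dx).$$

Let $q_0$ be the density, relative to $\gamma$, of the absolutely continuous part of $\mu$. The objects $\mu$, $Q^*$ and $q_0$ can be chosen measurably in $(u,D)$, and they do not depend on $w$.

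The absolutely continuous part of $F_Q$ has density

$$q=gq_0,\qquad g(z)=\int f(x)\,Q^*(z;dx).$$

Both $q$ and $q_0$ have $\gamma$-integral at most one.

Fix $\tau>0$ and let $\Delta=(f_*-f_1f_2)/\sqrt{f_2+\tau}$. We use $\log(1+\tau/f_2)\le\tau/f_2$, the identity $E_0[f_*/f_2]=1$, and $-\log t\ge2-2\sqrt t$. These give

$$\begin{aligned}
\operatorname{risk}(Q)-\operatorname{risk}(Q_{\rm s})&=E_0[f_*\log(f_2/q)]\\
&\ge2-2E_0\big[f_*\sqrt{q/(f_2+\tau)}\big]-\tau\\
&\ge2-2E_0\big[f_1\sqrt{qf_2}\big]-2E_0[\Delta\sqrt q]-\tau\\
&=E\,d_H^2(F_Q,F_{\rm s})-2E_0[\Delta\sqrt q]-\tau.
\end{aligned}$$

Since $\tau$ is arbitrary, it remains to prove that $E_0[\Delta\sqrt q]\to0$.

*Step 2: replacing $g$ by a finite average.* Fix $m$ and apply Lemma 9 with $d=m+3$. Define the bounded continuous function

$$\psi(t_1,t_2,t_3)=\frac{a(t_1+t_2+t_3)-a_1(t_1)a_2(t_2)}{\sqrt{a_2(t_2)+\tau}}.$$

By the definitions of $a_1$ and $a_2$,

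$$E\psi(G_1,t_2,G_3)=0\quad\text{for every }t_2. \tag{B1}$$

Write $\psi(S)=\psi(S_1,S_2,S_3)$. Lemma 9(b) gives $\Delta-\psi(S)\to0$ in $L_2(P_0)$.

Extend $P_0$ by drawing $X_1,\dots,X_m$ independently from $Q^*(z;\cdot)$, given $(w,D,u,z)$. Because $q_0\gamma\le\mu$, every measurable $\varphi\ge0$ satisfies

$$E_0[q_0\,\varphi(w,D,u,X_i)]\le E_0\,\varphi(w,D,u,x^0). \tag{B2}$$

Let $\hat g=m^{-1}\sum_ia(S_0(X_i))$. The average $m^{-1}\sum_if(X_i)$ has conditional mean $g$ and conditional variance at most $M^2/m$. So (B2) and Lemma 9(b) yield

$$E_0\big[q_0(\sqrt g-\sqrt{\hat g})^2\big]\le E_0\big[q_0|g-\hat g|\big]\le Mm^{-1/2}+o(1).$$

By the Cauchy–Schwarz inequality,

$$\big|E_0[\Delta\sqrt q]-E_0[\sqrt{q_0}\,\psi(S)\sqrt{\hat g}]\big|\le\|\psi\|_\infty M^{1/2}m^{-1/4}+o(1). \tag{B3}$$

*Step 3: averaging over $w$.* Condition on $(D,u,z,X_1,\dots,X_m)$. This fixes $q_0$. It leaves $w$ with law $\nu_D$, because $Q^*$ does not depend on $w$.

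Let $\Sigma$ be the Gram matrix of $v_1,v_2,v_3,v_0(X_1),\dots,v_0(X_m)$. By Lemma 9(a), the conditional mean of $\psi(S)\sqrt{\hat g}$ is $J(\Sigma)+O(\zeta_p)$, where $J(\Sigma)$ is the mean of the same function under $N(0,\Sigma)$. The function $J$ is bounded and continuous on positive semidefinite matrices.

Suppose that $\Sigma$ has diagonal $(s_1,s_2,s_3,1,\dots,1)$ and that its first and third rows vanish off the diagonal. The first and third Gaussian coordinates are then independent of each other and of all the rest. Hence $J(\Sigma)=0$ by (B1).

On the event $\Omega\cap\bigcap_i\Omega(X_i)$, these conditions on $\Sigma$ hold up to $O(\zeta_p)$, since $v_1,v_3\in\Pi V(u)$. By compactness, $J(\Sigma)\to0$ uniformly on this event. The complement is negligible, because the Cauchy–Schwarz inequality and (B2) give

$$E_0[\sqrt{q_0}\,1_{\Omega^c}]\le P_0(\Omega^c)^{1/2},\qquad E_0[\sqrt{q_0}\,1_{\Omega(X_i)^c}]\le P_0(\Omega(x^0)^c)^{1/2}.$$

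Thus $E_0[\sqrt{q_0}\,\psi(S)\sqrt{\hat g}]\to0$. Let $p\to\infty$ and then $m\to\infty$ in (B3). □

### Proof of Theorem 3

(i) Here $q=q_0$, so

$$\operatorname{risk}(Q)\ge E_0[\eta(f_*)-\eta(f_1)]+2-2E_0[f_*\sqrt{q_0}].$$

The first term tends to $L+E\eta(a_2(G_2))$, and it equals the risk when $q_0=1$. By Lemma 9(d),

$$E_0[f_*\sqrt{q_0}]\le\big\|E_0[f_*|D,u,z]\big\|_{L_2(P_0)}\to1.$$

The Hermite coefficients of $t\mapsto a_2(\sqrt{s_2}\,t)$ are those of $a$ times positive factors. So $a_2$ is nonconstant, and $E\eta(a_2(G_2))>0$.

(ii) Let $\Psi$ be the update map, with output in the coordinate $z$. Let $\|\cdot\|$ be the total mass norm on signed measures, and put

$$e=E\|F_Q-F_{\rm s}\|=E_0\|f_1\,\Psi_\#(f\gamma)-f_1f_2\gamma\|.$$

Take the conditional expectation given $(u,D)$ inside the norm. Jensen's inequality and Lemma 9(d) give $E_0\|\Psi_\#\gamma-\gamma\|\le e+o(1)$. Since $E_0[f_1|D,u]\to1$, also

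$$E_0\big[f_1\|\Psi_\#\gamma-\gamma\|\big]\le e+o(1).$$

A one-to-one Borel map preserves the norm, so

$$\|f\gamma-\gamma\|\le\|\Psi_\#(f\gamma)-f_2\gamma\|+\|f_2\gamma-\gamma\|+\|\gamma-\Psi_\#\gamma\|.$$

Multiply by $f_1$, apply $E_0$ and use Lemma 8. The result is

$$E|a(G)-1|-E|a_2(G_2)-1|\le2e+o(1).$$

The left side is positive by strict Jensen's inequality, because $a-1$ takes both signs and $G$ has full support given $G_2$. Finally $\|\mu-\nu\|\le2d_H(\mu,\nu)$, so $E\,d_H^2(F_Q,F_{\rm s})\ge e^2/4$. Apply Theorem 2. □

### Proof of Theorem 4

By Theorem 2, it suffices to bound the risk from above. Given $(x^0,y,D)$, let $\phi$ and $\tilde\phi$ be the Gaussian output densities of $Q_{\rm s}$ and $\hat Q_{\rm s}$.

The density ratio $dF_{\hat Q_{\rm s}}/dF_{\rm s}$ is the conditional mean of $\tilde\phi/\phi$ over $x^0$, given the output of $Q_{\rm s}$. Also $dF_{\rm o}/dF_{\rm s}=f_*/(f_1f_2)\le C$, since $\inf a>0$. Jensen's inequality gives

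$$\operatorname{risk}(\hat Q_{\rm s})-\operatorname{risk}(Q_{\rm s})\le C\,E\int\phi\,(\log\phi/\tilde\phi)_+\le C\,E\Big[\mathrm{KL}(\phi\|\tilde\phi)+\mathrm{KL}(\phi\|\tilde\phi)^{1/2}\Big].$$

The last step uses $\int\phi\,(\log\phi/\tilde\phi)_-\le\int(\tilde\phi-\phi)_+$ and Pinsker's inequality.

The estimated gain $\tilde{\mathbf K}$ satisfies $\tilde{\mathbf K}^{-1}\mathbf K=\mathbf I+\Gamma$, where $\Gamma=\mathbf R(\tilde{\mathbf P}^{-1}-\mathbf I)\mathbf K$. Both $\mathbf I+\Gamma$ and its inverse have bounded operator norm. With $\xi=y-x^0$, the formula for the divergence between Gaussians gives

$$\mathrm{KL}(\phi\|\tilde\phi)=\mathrm{KL}\Big(N\big((\mathbf I+\Gamma)\xi,(\mathbf I+\Gamma)\mathbf R(\mathbf I+\Gamma)^{\rm T}\big)\,\Big\|\,N(\xi,\mathbf R)\Big)\le C\big(|\Gamma\xi|^2+\|\Gamma\|_F^2\big).$$

Let $\bar x$ and $\mathbf P_D$ be the mean and covariance of $D$, with divisor $n$. The sample covariance of all members is

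$$\mathbf P_D+(x^0-\bar x)(x^0-\bar x)^{\rm T}/(n+1).$$

Clipping is the Frobenius projection onto a convex set that contains $\mathbf I$, and inversion is Lipschitz on that set. So the analogue $\Gamma_D$ of $\Gamma$ built from $\mathbf P_D$ satisfies

$$\|\Gamma_D\|_F\le C\|\mathbf P_D-\mathbf I\|_F,\qquad\|\Gamma-\Gamma_D\|_F\le C|x^0-\bar x|^2/n.$$

Given $\theta$, the vector $\xi$ is independent of $D$. Since $f\le M$, we have $E[\xi\xi^{\rm T}|\theta]\preceq C\mathbf I$ and $E[|x^0-\bar x|^4(1+|\xi|^2)]\le Cp^3$. Therefore

$$E\,\mathrm{KL}(\phi\|\tilde\phi)\le C\,E\|\mathbf P_D-\mathbf I\|_F^2+Cp^3/n^2.$$

As $k\ge3$, both $|\int x\,dF|$ and $\|\int xx^{\rm T}dF-\mathbf I\|_F$ are at most $\sqrt2\,\|f^{\rm low}\|$, which is bounded. Adding the sampling variance gives

$$E\|\mathbf P_D-\mathbf I\|_F^2\le Cp^2/n+C\,E\|f^{\rm low}\|^2\to0$$

by Lemma 8. This proves the risk bound. It also shows that the sample covariance tends to $\mathbf I$ in Frobenius norm in probability, so the clipping is inactive with probability tending to one. □

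### Proof of Theorem 5

(i) We use the mixture estimator of Yang and Barron (1999). Fix $\delta\in(0,1)$. We have $\|(\theta-\theta')\cdot\Phi\|_{L_2(\gamma)}=|\theta-\theta'|$, and $a$ is bounded and uniformly continuous on compact sets. By Chebyshev's inequality there is therefore $r_0\in(0,1)$, independent of $p$, such that

$$|\theta-\theta'|\le r_0\quad\Longrightarrow\quad\|f_\theta-f_{\theta'}\|_{L_2(\gamma)}\le\delta.$$

Take an $r_0$-net of the sphere with at most $(3/r_0)^N$ points $\theta'$, and form the candidate densities $(1-\delta)f_{\theta'}+\delta$. Each is at least $\delta$. Bounding KL by the chi-square divergence shows that one of them is within divergence $C\delta$ of $F$.

Put the uniform prior on the candidates. Let $\hat F$ be the average of the predictive distributions based on the first $0,\dots,n-1$ members of $D$. Convexity and the chain rule give

$$E\,\mathrm{KL}(F\|\hat F)\le C\delta+(N/n)\log(3/r_0).$$

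By the chain rule again, the filter that samples the posterior under the prior $\hat F$ has risk at most this quantity. Let $p\to\infty$ and then $\delta\to0$.

(ii) Simulate an observation of each member of $D$. This produces pairs $(u^i,z^i)$ with density $f_*$. We condition on the simulated noise; by convexity, averaging over it can only lower the risk. Let

$$\hat b=n^{-1}\sum_i\Phi_3(u^i,z^i),\qquad b=E[\hat b|\theta]=E_0[f_*\Phi_3|\theta],\qquad t=\hat b\cdot\Phi_3(u,z).$$

Lemma 7(a) gives $E_0t^2\le E|\hat b|^2\le M+MN/n\le C$. Since $E_0T_3^2\le1$, Lemma 8 gives

$$E_0[f_*t]=E|b|^2\ge(E_0[f_*T_3])^2\to c_*:=s_3^2\,(E[Ga(G)])^2>0.$$

As a function of $z$, $t$ contains only the degrees $1,\dots,k-1$. The Hermite coefficients of $f_2$ are those of $f$ multiplied by factors in $[0,1]$. Hence

$$E_0\Big|\int f_2t\,\gamma(dz)\Big|\le C\,(E\|f^{\rm low}\|^2)^{1/2}\to0.$$

Let $t_A$ be $t$ clipped to $[-A,A]$, so that $E_0|t-t_A|\le C/A$. Put $\bar t=\int f_2t_A\,\gamma(dz)$.

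Define $Q$ as follows, for a small $\omega>0$. Apply (STO.), and let $z$ be the standardized output. With probability $\omega(A-t_A(u,z))$, replace it by a fresh draw from $\gamma$. The resulting density is $f_2(1+\omega\Xi)$, where

$$\Xi=t_A-A+(A-\bar t)/f_2.$$

Since $f_2$ is bounded below, $|\Xi|\le CA$. Using $E_0[f_*/f_2]=1$,

$$E_0[f_*\Xi]=E_0[f_*t_A]-E_0[\bar tf_*/f_2]\ge c_*-C/A-o(1).$$

Consequently

$$\operatorname{risk}(Q)-\operatorname{risk}(Q_{\rm s})\le-E_0[f_*\log(1+\omega\Xi)]\le-\omega(c_*-C/A)+C\omega^2A^2+o(1).$$

Choose $A$ large and then $\omega$ small. □
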